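# Contextual Online Pricing with Biased and Adaptively Collected Offline Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual online pricing when the offline log comes from a shifted market and was produced by an earlier pricing algorithm. For a log with bias at most $V$ and dispersion $\lambda$, Zhang, Zhu and Xie prove regret $\tilde O(V^2T+dT/\lambda)$ and leave the dependence on the dimension $d$ open. Their model excludes prices that react to past demand. We allow such prices. For scalar elasticity and every feature distribution, we show that the minimax regret is
$$\sqrt T\wedge\Big(V^2T+\frac{\kappa T}{\lambda}\Big),\qquad \kappa=1\vee\max\Big\{k\le d:\ k\le \frac NT+V^2\tau_k\Big\},$$
up to one logarithmic factor, provided the offline features are representative. Here $N$ is the length of the log and $\tau_k$ is the $k$-th largest eigenvalue of its feature Gram matrix. Online sales repair an unbiased adaptive log with $N\lesssim T$ at almost no cost. However, a bias that is harmless on its own can defeat the repair and raise the regret polynomially. For general elasticity, the repair can fail even without bias.

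## 1 Introduction

A firm that begins to learn demand online usually has records of earlier prices and sales. Bu, Simchi-Levi and Xu [3] determined how much such records help in the linear demand model. Zhang, Zhu and Xie [15] added customer features and a bounded shift between the two markets. They measure the information in the log by its *dispersion*, the least eigenvalue of its Gram matrix. Their upper and lower bounds differ by a factor of the dimension, and they ask for the lower bound to be sharpened.

One motivation in [15] is that the log may have been generated by an online pricing algorithm. Their formal model, however, takes the offline noise to be independent of all offline prices. This fails whenever a price responds to an earlier demand.

The distinction decides their question. If offline prices are fixed in advance, an elementary variance calculation removes the dimension from the offline term (Proposition 1). If they are adaptive, the answer depends jointly on the bias, the horizon, the length of the log and the feature spectrum.

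### 1.1 Main contributions

**The minimax rate.** For scalar elasticity, the factor $d$ in [15] can be reduced to $\kappa$ and no further (Theorems 1 and 2). The lower bound holds for every feature distribution and every representative offline feature sequence. It holds even if the firm knows the logging algorithm.

**Bias and adaptivity interact.** In an example in Section 3, the optimal regret is $\tilde\Theta(T^{1/4})$ if the log is only biased or only adaptive. It is $\tilde\Theta(T^{3/8})$ if the log is both.

**Algorithm design and analysis.** The Anchor-and-Refit algorithm attains the rate without knowing the logger. It runs no price experiments, and uses ordinary online sales to correct the log.

**General elasticity.** With feature-dependent elasticity, the full factor $d$ can be necessary even when $V=0$ and $N\lesssim T$ (Theorem 3).

| Result | Elasticity | Offline prices | Regret |
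|---|---|---|---|
| [15] | any | fixed | between $V^2T+T/\lambda$ and $V^2T+dT/\lambda$ |
| Proposition 1 | any | fixed | at most $V^2T+T/\lambda$ |
| Theorems 1, 2 | scalar | adaptive | $V^2T+\kappa T/\lambda$, tight |
| Proposition 1, Theorem 3 | general | adaptive | $dT/\lambda$ at $V=0$, tight in the worst case |

*Table 1. Rates up to logarithms, in the range where they are below $\sqrt T$.*

### 1.2 Related work

**Online learning with biased data.** Cheung and Lyu [5] treat multi-armed bandits. Han et al. [8] and Zhou et al. [17] obtain direction-dependent bounds for linear bandits. The bounds of [17] condition on the offline actions.

**Adaptively collected data.** Lai and Wei [10] showed that a growing least eigenvalue does not make least squares consistent. The closest lower bound is due to Khamaru et al. [9]. For $N\gtrsim d^3$ and an unbounded parameter space, they show that the normalized risk of one coordinate can be of order $d\log N$; see also [11]. The idea of steering one regressor with past noise comes from [9, 10]. Lin et al. [12] remove the factor $d$ when the adaptive regressor is independent of the current covariates, which a contextual price is not. These works estimate from the log alone. We determine how much of the loss survives when the learner also collects data, pays for exploration, and faces a shifted market.

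**Online pricing.** Without offline data, [16] obtains the rate $\sqrt{dT}$ and [4] obtains dimension-free bounds for long horizons. We borrow uninformative prices from [2] and random price shocks from [13]. Our upper bound also uses predictable weights, as in [6], and a description-length argument, as in [7].

### 1.3 Notations

We write $\|v\|_A^2=v^\top Av$, $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$ and $\ell=\log(NT)$. The maximum of an empty set is $0$. The constants $c,C$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the number $B$ in Assumption 1. They do not depend on the dimensions or on any eigenvalue.

## 2 Problem setup and preliminaries

**Online model.** In period $t\in[T]$ the firm sees i.i.d. features $(x_t,y_t)\in\mathcal X\times\mathcal Y\subset\mathbb R^{d_1}\times\mathbb R^{d_2}$. It posts a price $p_t$ and observes
$$D_t=\alpha_*^\top x_t+\beta_*^\top y_t\,p_t+\epsilon_t .$$
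The parameter $\theta_*=(\alpha_*,\beta_*)$ lies in a known compact set $\Theta$. Write $\phi(x,y,p)=(x,py)$ and $\Sigma=\mathbb E[x_1x_1^\top]$. The eigenvalues of $\Sigma$ are $\sigma_1\ge\sigma_2\ge\cdots$.

**Assumption 1.** There is $B\ge1$ such that $\|\theta\|,\|x\|,\|y\|\le B$ and $\alpha^\top x,\,-\beta^\top y\in[1/B,B]$ for all $\theta\in\Theta$, $x\in\mathcal X$ and $y\in\mathcal Y$. The set $\Theta$ contains a ball of radius $1/B$, with center $\theta_0$.

The optimal price is $p^*_\theta(x,y)=-\alpha^\top x/(2\beta^\top y)$. Feasible prices form the interval $[p_-,p_+]=[1/(4B^2),B^2]$, which contains $[p^*_\theta/2,\,2p^*_\theta]$.

**Offline data model.** As in [15], the offline features $(\hat x_n,\hat y_n)\in\mathcal X\times\mathcal Y$, $n\in[N]$, are deterministic, and
$$\hat D_n=\theta_*'^\top\hat\phi_n+\hat\epsilon_n,\qquad \hat\phi_n=\phi(\hat x_n,\hat y_n,\hat p_n),\qquad \hat\Sigma=\sum_n\hat\phi_n\hat\phi_n^\top .$$
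A pair $(\theta_*',\theta_*)\in\Theta^2$ is *admissible* if $\|\theta_*'-\theta_*\|\le V$.

A *logger* chooses each feasible price $\hat p_n$ from the offline features, a random seed and $\hat D_1,\dots,\hat D_{n-1}$. It has *dispersion* $\lambda\ge1$ if $\hat\Sigma\succeq\lambda I$ almost surely. All noise variables are centered, 1-subgaussian, and independent of each other, the features and the seeds. In particular, no price sees the current demand shock, so the log is not confounded.

**Pricing policies and performance metrics.** A policy knows $T$, $V$, $\lambda$ and the log, and may randomize. Its regret is the expected revenue loss
$$R(T)=\mathbb E\sum_{t=1}^T|\beta_*^\top y_t|\,\big(p_t-p^*_{\theta_*}(x_t,y_t)\big)^2 .$$

**Baselines.** The following bounds use standard arguments.

**Proposition 1.** Let Assumption 1 hold.

(a) Pricing with the offline least-squares estimate gives $R(T)\lesssim V^2T+(d_1+d_2)\ell T/\lambda$ for every logger of dispersion $\lambda$. If the offline prices are fixed in advance, it gives $R(T)\lesssim V^2T+T/\lambda$.

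(b) If $d_2=1$, a policy that ignores the log achieves $R(T)\lesssim\sqrt T$.

## 3 Scalar price elasticity

In this section $d_2=1$ and $d=d_1$. Let $X\in\mathbb R^{N\times d}$ have rows $\hat x_n^\top$. Let $P\in\mathbb R^N$ have entries $\hat y_n\hat p_n$.

**Assumption 2 (representative features).** The log splits into five consecutive blocks. On each block,
$$\tfrac1{10}N\Sigma\preceq\sum_{n\in\text{block}}\hat x_n\hat x_n^\top\preceq\tfrac25N\Sigma .$$

If the offline features are drawn i.i.d. from the online law, this holds with probability at least $1-10d\,e^{-cN\sigma_d}$, by Fact 2 in Appendix B. It implies $N\Sigma/2\preceq X^\top X\preceq2N\Sigma$.

Let $\tau_1\ge\dots\ge\tau_d$ be the eigenvalues of $X^\top X$, and define
$$\kappa=1\vee\max\{k\in[d]:\ k\le N/T+V^2\tau_k\}.$$
The firm can compute $\kappa$ before the first sale.

To interpret $\kappa$, suppose a logger conceals a change of slope behind changes in $k$ baseline coefficients, each of the size of its offline standard error. Online sales fail to expose these changes if $k\lesssim N/T$. The changes can be attributed to market shift if $k/\tau_k\lesssim V^2$. Up to constants, $\kappa$ is the largest $k$ for which one of these holds.

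### 3.1 The Anchor-and-Refit algorithm: upper and lower regret bounds

Put $q(\theta)=-\alpha/(2\beta)$, so that $y\,p^*_\theta(x,y)=q(\theta)^\top x$. Under the rule $p_\theta^*$, mean online demand is linear in $x$ with coefficient $\alpha_*+\beta_*q(\theta)$. The algorithm estimates this *anchor* online. It uses the log only to estimate the slope.

**Algorithm 1 (Anchor-and-Refit).** Let $\Pi$ project onto the top $\kappa$ eigenvectors of $X^\top X$. Set
$$M=\Big(I+\frac{V^2}{\kappa}X\Pi X^\top\Big)^{-1},\quad n_j=2^{j-1}\Big\lceil\frac{64B^2N\ell}{\lambda}\Big\rceil,\quad \gamma_j^2=V^2+\frac{\kappa\ell+N/n_j}{\lambda}.$$
Fix $\theta_1\in\Theta$. For $j=1,2,\dots$, until the horizon ends:

1. Charge $p^*_{\theta_j}$ for $n_j$ periods, and put $q_j=q(\theta_j)$.
2. Over these periods compute $G_j=\sum x_tx_t^\top$ and $m_j=G_j^{-1}\sum x_tD_t$. If $G_j$ is singular, set $\theta_{j+1}=\theta_j$ and skip steps 3 and 4.
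3. With $z_j=P-Xq_j$, compute
$$\tilde b_j=\frac{z_j^\top M(\hat D-Xm_j)}{z_j^\top Mz_j}.$$
Let $b_j$ be the point of $\gamma_j\mathbb Z$ nearest to $\tilde b_j$.
4. Let $\theta_{j+1}$ be the point of $\Theta$ nearest to $(m_j-b_jq_j,\,b_j)$ in the norm $\|(a,g)\|_j^2=\|a+gq_j\|^2_{G_j/n_j}+g^2$.

Ties are broken by a fixed measurable rule.

**Theorem 1.** Under Assumptions 1 and 2, there is a policy such that, for every logger of dispersion $\lambda$ and every admissible pair,
$$R(T)\lesssim\sqrt T\wedge\Big(V^2T+\frac{\kappa T}{\lambda}\log(NT)\Big).$$
If the first term is the smaller, the policy is that of Proposition 1(b). Otherwise it is Algorithm 1 when $\kappa<d$, and the policy of Proposition 1(a) when $\kappa=d$.

**Lower bound.** No logger has dispersion $\lambda$ unless $\lambda\le2N\sigma_d$. The next theorem covers this whole range, up to a constant factor.

**Theorem 2.** There is $C_0=C_0(B)$ with the following property. Fix any parameter set, online feature law and offline features that satisfy Assumptions 1 and 2 and $N\sigma_d\ge C_0\lambda$. Let the noise be standard Gaussian. Then there is a deterministic logger of dispersion $\lambda$ such that every policy has
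$$R(T)\gtrsim\sqrt T\wedge\Big(V^2T+\frac{\kappa T}{\lambda}\Big)$$
on some admissible pair. The policy may know the logger and the feature law.

The two theorems have the following consequences.

*Unbiased logs have three phases.* At $V=0$ the offline term is $T/\lambda$ for $N\le T$, then $N/\lambda$ for $T\le N\le dT$, and $dT/\lambda$ for $N\ge dT$. At equal dispersion, a longer log can be worth less.

*Bias has a second effect.* If $\sigma_k\asymp k^{-s}$ with $s>1$, then $\kappa\asymp d\wedge\big(1+N/T+(NV^2)^{1/(1+s)}\big)$. In general $\tau_k\le B^2N/k$, so $\kappa\lesssim1+N/T+V\sqrt N$. A flat spectrum with $d\asymp V\sqrt N$ attains the last term. The regret then contains $TV\sqrt N/\lambda$, which is linear in $V$.

*The two defects compound.* Let $y=1$ and let $x$ be uniform on the vectors $(1,\pm e_i)$. Take $N=T$, $\lambda=T^{3/4}$, $d\asymp T^{1/8}$ and $V=T^{-3/8}$. With fixed offline prices the optimal regret is $\tilde\Theta(T^{1/4})$. With adaptive prices and no bias it is also $\tilde\Theta(T^{1/4})$. With adaptive prices and bias $V$, we have $\kappa\asymp d$, and the optimal regret is $\tilde\Theta(T^{3/8})$.

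## 4 General price elasticity

Algorithm 1 works because sales at near-optimal prices reveal every direction of $\theta_*$ but one. When $d_2>1$, many directions can stay unobserved, and a logger can use them for concealment.

**Theorem 3.** Let $d_1=d_2=d\ge3$, $\lambda\ge d\sqrt T$ and $V=0$. There is a model satisfying Assumptions 1 and 2, with $B=4$ and $N\asymp d^2\lambda$, whose online feature law is the empirical law of the offline features. In this model there is a deterministic logger of dispersion $\lambda$ such that every policy has $R(T)\gtrsim dT/\lambda$ for some $\theta_*=\theta_*'\in\Theta$.

This matches Proposition 1(a) up to the factor $\ell$. For $d\asymp T^{1/8}$ and $\lambda=T^{3/4}$, we get $N\asymp T$ and regret $\Omega(T^{3/8})$. Scalar elasticity with the same $d$, $N$, $\lambda$ and $V$ allows $\tilde O(T^{1/4})$.

## 5 Conclusion

For logs produced by an adaptive algorithm, the dimension factor in the offline term of [15] can be replaced by $\kappa$ under scalar elasticity, and this is optimal up to a logarithm. Under general elasticity it cannot be removed.

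We do not close the logarithmic gap, and we do not determine the general-elasticity rate for $d\lambda\ll N\ll d^2\lambda$. Our bounds are worst-case over parameters and loggers. We do not claim that any standard pricing algorithm produces the worst logs.

## A Technical challenges and highlights

**Upper bound.** Least squares projects the features out of the price vector. This makes the weight of each record depend on later prices, and hence on that record's own noise. We subtract the online anchor instead, and damp only the $\kappa$ directions in which the bias can matter. A triangular factorization of $M$ then splits the noise into a martingale and a remainder whose mean square is $O(\kappa\ell)$.

The pricing rule $q_j$ itself depends on the log, which would break the martingale structure. Rounding $\tilde b_j$ limits this dependence to a constant number of bits per epoch, on average.

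**Lower bound.** We test one demand model against a Gaussian mixture of models with a different slope. The logger always posts the price at which the two hypotheses predict the same mean demand, so the log says almost nothing about which is true. This price moves as the posterior is updated, and its motion creates dispersion. We must bound that dispersion for general features and keep the mixture hidden during the online phase.

## B Preliminaries

**Fact 1** ([1, Theorem 1]). Let $\hat\phi_n$ be predictable and $\hat\epsilon_n$ conditionally 1-subgaussian. For fixed $\lambda>0$, with probability at least $1-\delta$,
$$\Big\|\sum_n\hat\phi_n\hat\epsilon_n\Big\|^2_{(\hat\Sigma+\lambda I)^{-1}}\le\log\det(I+\hat\Sigma/\lambda)+2\log(1/\delta).$$

**Fact 2** ([14, Theorem 5.1.1]). Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $L$, with $\mathbb EY=nI$. Then $\mathbb P(\lambda_{\min}(Y)\le n/2)\le de^{-n/(8L)}$ and $\mathbb P(\lambda_{\max}(Y)\ge2n)\le de^{-n/(3L)}$.

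To *price with* an estimate $(\alpha,\beta)$ means to clip $\alpha^\top x$ and $-\beta^\top y$ to $[1/B,B]$ and charge half their ratio. The ratio is Lipschitz on this range, so the one-period regret is at most
$$C\big[((\alpha-\alpha_*)^\top x)^2+((\beta-\beta_*)^\top y)^2\big].\tag{1}$$
When $d_2=1$, Assumption 1 also gives $|y|\asymp|\beta|\asymp|q(\theta)^\top x|\asymp1$ and $\|q(\theta)\|\lesssim1$.

### B.1 Proof of Proposition 1

(a) The least-squares error is $\hat\theta-\theta_*'=\hat\Sigma^{-1}\sum_n\hat\phi_n\hat\epsilon_n$. For fixed prices it is centered with covariance at most $I/\lambda$. Hence (1) has mean $O(V^2+1/\lambda)$.

For a general logger, $\hat\Sigma+\lambda I\preceq2\hat\Sigma$. So $\|\hat\theta-\theta_*'\|^2$ is at most $2/\lambda$ times the left side in Fact 1. The log-determinant is at most $C(d_1+d_2)\ell$. Integrating the tail and applying (1) proves the claim.

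(b) For the first $\lceil\sqrt T\rceil$ periods, charge $p_+$ or $p_-$ according to a fair sign $\zeta_t$. The variables $2\zeta_tD_t/(y_t(p_+-p_-))$ are independent, with mean $\beta_*$ and bounded variance. Their average $b$, clipped to $[-B,B]$, satisfies $\mathbb E(b-\beta_*)^2\lesssim T^{-1/2}$.

Afterwards price with $(a_t,b)$, starting from $a_t=0$. Let $a_{t+1}$ be the projection of
$$a_t+T^{-1/2}x_t(D_t-by_tp_t-a_t^\top x_t)$$
onto the ball of radius $B$. Put $w_t=(a_t-\alpha_*)^\top x_t$. Expand the square and use $2w_t(\beta_*-b)y_tp_t\le w_t^2+C(b-\beta_*)^2$ to get
$$\mathbb E\|a_{t+1}-\alpha_*\|^2\le\mathbb E\|a_t-\alpha_*\|^2-T^{-1/2}\,\mathbb Ew_t^2+C/T .$$
Summing gives $\sum_t\mathbb Ew_t^2\lesssim\sqrt T$. Now apply (1). ∎

## C Proof of Theorem 1

By Proposition 1 we may assume $\kappa<d$ and $V\le1$. The maximality of $\kappa$ gives
$$N/T+V^2\tau_{\kappa+1}<\kappa+1\le2\kappa.\tag{2}$$
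Since $X^\top X\succeq\lambda I$, we also have
$$d\le B^2N/\lambda,\qquad\Sigma\succeq\lambda I/(2N).\tag{3}$$

### C.1 The weighted offline regression

Let $M^{-1}=LL^\top$ be the Cholesky factorization and put $W=L^{-1}$. Then $W$ is deterministic and lower triangular, and $W^\top W=M\preceq I$. For $q\in\mathbb R^d$ define
$$z(q)=P-Xq,\qquad Q(q)=\|Wz(q)\|^2,\qquad U(q)=\frac1{Q(q)}\sum_n(Wz(q))_nW_{nn}\hat\epsilon_n .$$
Also put $\xi=(W-\operatorname{diag}W)\hat\epsilon$.

**Lemma 1.**

(a) $Q(q)\ge\lambda$ for all $q$.

(b) $V^2X^\top MX\preceq2\kappa I$.

(c) $\mathbb E\|\xi\|^2\lesssim\kappa\ell$.

(d) For each fixed $q$, $\mathbb E\exp(\lambda U(q)^2/4)\le3$.

*Proof.* (a) The matrix $M$ preserves the column space of $X$ and is the identity on its orthogonal complement. Hence
$$Q(q)\ge\min_a\|P+Xa\|^2=\min_a\|(a,1)\|^2_{\hat\Sigma}\ge\lambda .$$

(b) The eigenvalues of $X^\top MX$ are $\tau_i/(1+V^2\tau_i/\kappa)$ for $i\le\kappa$ and $\tau_i$ for $i>\kappa$. Apply (2).

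(c) We have $\|W\|_F^2=\operatorname{tr}M\le N$. Therefore
$$\mathbb E\|\xi\|^2\le\sum_n(1-W_{nn}^2)\le-\sum_n\log W_{nn}^2=\log\det M^{-1}\le\kappa\log(1+B^2N).$$

(d) Because $W$ is lower triangular, $c_n=(Wz(q))_nW_{nn}$ is determined by the logger's seed and $\hat\epsilon_1,\dots,\hat\epsilon_{n-1}$. Also $\sum c_n^2\le Q(q)$. For $s>0$, the variable $\exp(s\sum c_n\hat\epsilon_n-\frac{s^2}{2}\sum c_n^2)$ has mean at most one. On the event $U(q)>s$ it exceeds $e^{s^2\lambda/2}$. The same argument applies to $-U(q)$, so $\mathbb P(|U(q)|>s)\le2e^{-s^2\lambda/2}$. Integrating this tail gives (d). ∎

### C.2 The slope estimates

Call epoch $j$ *good* if $G_j\succeq n_j\Sigma/2$. By (3), $\|\Sigma^{-1/2}x\|^2\le2B^2N/\lambda$. Fact 2 and $d\le N$ then show that all completed epochs are good with probability at least $1-T^{-3}$.

**Lemma 2.** Condition on the online features of epochs $1,\dots,j$, and suppose these epochs are good. Then $K_j:=\mathbb E(b_j-\beta_*)^2/\gamma_j^2\le C$.

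*Proof.* We have $m_j=\alpha_*+\beta_*q_j+e_j$, where $e_j=G_j^{-1}\sum x_t\epsilon_t$. The vector $e_j$ is centered, has covariance at most $G_j^{-1}$, and is independent of the log and of $q_j$.

Put $\Delta_j=\alpha_*'-\alpha_*+(\beta_*'-\beta_*)q_j$, so that $\|\Delta_j\|\lesssim V$. Then
$$\hat D-Xm_j=\beta_*'z_j+X(\Delta_j-e_j)+\hat\epsilon .$$
With $Q=Q(q_j)$, it follows that
$$\tilde b_j-\beta_*'=\frac{z_j^\top MX\Delta_j}{Q}-\frac{z_j^\top MXe_j}{Q}+\frac{(Wz_j)^\top\xi}{Q}+U(q_j).$$

*First term.* By Cauchy–Schwarz and Lemma 1(a),(b), its square is at most $\|X\Delta_j\|_M^2/\lambda\lesssim\kappa/\lambda$.

*Second term.* In a good epoch $G_j\succeq n_jX^\top X/(4N)$, so $XG_j^{-1}X^\top\preceq(4N/n_j)I$. Given $z_j$, the second moment is at most $(4N/n_j)\,z_j^\top M^2z_j/Q^2\le4N/(n_j\lambda)$.

*Third term.* Its square is at most $\|\xi\|^2/\lambda$, which has mean $O(\kappa\ell/\lambda)$.

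*Fourth term.* Condition also on the online noise. This does not change the law of the log. The vector $q_j$ is now a deterministic function $q[\mathbf b]$ of $\mathbf b=(b_1,\dots,b_{j-1})\in\prod_{i<j}\gamma_i\mathbb Z$. Give each grid sequence $\mathbf b'$ the weight
$$\omega(\mathbf b')=\prod_{i<j}\frac1{5\,(1+(b_i'-\beta_*)^2/\gamma_i^2)} .$$
The weights sum to at most one, since $\sum_{m\in\mathbb Z}(1+(m-s)^2)^{-1}\le1+\pi$ for every real $s$. By Lemma 1(d),
$$Z=\sum_{\mathbf b'}\omega(\mathbf b')\exp\big(\lambda U(q[\mathbf b'])^2/4\big)$$
has mean at most 3. The realized sequence satisfies $\lambda U(q_j)^2/4\le\log Z-\log\omega(\mathbf b)$. Average over the log and the online noise, and apply Jensen's inequality:
$$\lambda\,\mathbb EU(q_j)^2\le4\log3+4\sum_{i<j}\log\big(5(1+K_i)\big).$$

Finally, $j\lesssim\ell$, $|\beta_*'-\beta_*|\le V$ and $|b_j-\tilde b_j|\le\gamma_j$. The four bounds give
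$$K_j\le C\Big(1+\log\big(1+\max_{i<j}K_i\big)\Big).$$
Choose a constant $\bar K$ with $C(1+\log(1+\bar K))\le\bar K$. Induction gives $K_j\le\bar K$. ∎

### C.3 Summing the regret

Keep the conditioning of Lemma 2. The point projected in step 4 has squared $\|\cdot\|_j$-distance $\|e_j\|^2_{G_j/n_j}+(b_j-\beta_*)^2$ from $\theta_*$. Since $\theta_*\in\Theta$, projection at most doubles the distance. Hence
$$\mathbb E\|\theta_{j+1}-\theta_*\|_j^2\lesssim d/n_j+\gamma_j^2 .$$
In a good epoch $\|a\|_\Sigma^2+g^2\lesssim\|(a,g)\|_j^2$. By (1), each period of epoch $j+1$ has expected regret $O(d/n_j+\gamma_j^2)$.

That epoch has at most $2n_j$ periods, and there are $O(\ell)$ epochs. Adding the first epoch and the failure event gives
$$R(T)\lesssim n_1+d\ell+V^2T+\frac{\kappa\ell T}{\lambda}+\frac{N\ell}{\lambda}.$$
By (3), $n_1+d\ell\lesssim N\ell/\lambda$. By (2), $N\le2\kappa T$. This proves Theorem 1. ∎

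## D Proof of Theorem 2

### D.1 A feedback rule that creates uninformative dispersion

Let $x_1,\dots,x_N\in\mathbb R^d$ have norm at most $B$ and satisfy Assumption 2. Fix $k\in[d]$, $h>0$ and a tolerance $\eta\ge0$ with $N\eta^2\le10^{-5}$. Let $f_1,\dots,f_d$ be orthonormal eigenvectors of $\Sigma$, and put
$$\Omega_0=\sum_{i\le k}\frac{f_if_i^\top}{N\sigma_i},\qquad\rho=\operatorname{tr}\Omega_0\le\frac k{N\sigma_k}.$$
Define the deterministic quantities
$$v_n=x_n^\top\Omega_{n-1}x_n,\qquad g_n=\frac{\Omega_{n-1}x_n}{\sqrt{1+v_n}},\qquad\Omega_n=\Omega_{n-1}-g_ng_n^\top .$$
For a real sequence $r=(r_1,\dots,r_N)$, set $\mu_0=0$ and
$$\iota_n=\frac{r_n-hu_n-\mu_{n-1}^\top x_n}{\sqrt{1+v_n}},\qquad\mu_n=\mu_{n-1}+g_n\iota_n .$$
Here $u_n$ is any prescribed function of $r_1,\dots,r_{n-1}$ such that
$$|hu_n+\mu_{n-1}^\top x_n|\le\eta.\tag{4}$$

Under $\mathbb Q_{\rm null}$ the $r_n$ are i.i.d. standard Gaussian. Under $\mathbb Q_a$ they satisfy $r_n=hu_n+a^\top x_n+\hat\epsilon_n$, with standard Gaussian noise. Let $\bar{\mathbb Q}$ be the mixture of $\mathbb Q_a$ over $a\sim\mathcal N(0,\Omega_0)$.

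**Lemma 3.** We have $\mathrm{KL}(\mathbb Q_{\rm null}\|\bar{\mathbb Q})\le(B^2\rho+N\eta^2)/2$. Moreover, there is a set $E$ of sequences with $\bar{\mathbb Q}(E)\ge1/20$ on which:

(a) $\max_n|u_n|\le(20B\sqrt\rho+\eta)/h$;

(b) $\mathbb E[\|a\|^2\mid r]\le401\rho$ and $\mathbb E[\|a\|_\Sigma^2\mid r]\le101k/N$;

(c) the Gram matrix of the vectors $(x_n,u_n)$ in the first three blocks has least eigenvalue $\gtrsim N\sigma_d\wedge(k/h^2)$.

*Proof.* The recursion is the Gaussian posterior update for the observations $r_n-hu_n$. So under $\bar{\mathbb Q}$ the posterior of $a$ after $n$ steps is $\mathcal N(\mu_n,\Omega_n)$, and the $\iota_n$ are i.i.d. standard Gaussian.

*Divergence.* Under $\bar{\mathbb Q}$, the conditional law of $r_n$ is $\mathcal N(m,1+v_n)$ with $|m|\le\eta$. Using $\log(1+v)\le v$,
$$2\,\mathrm{KL}\big(\mathcal N(0,1)\,\|\,\mathcal N(m,1+v_n)\big)\le\frac{v_n^2}{1+v_n}+\eta^2=(x_n^\top g_n)^2+\eta^2 .$$
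Since $\sum_n\|g_n\|^2\le\rho$, the chain rule gives the first claim.

*Dispersion.* Let $N_i$ be the last index of block $i$, and define
$$H=\min_{w\in\mathbb R^d}\sum_{n\le N_3}\big((\mu_{n-1}-w)^\top x_n\big)^2 .$$
This is the squared norm of a fixed orthogonal projection of
$$(\mu_{n-1}^\top x_n)_{n\le N_3}=\sum_m\iota_m\,\big(\mathbf 1\{n>m\}\,g_m^\top x_n\big)_{n\le N_3}.$$
Thus $\mathbb EH$ is the sum over $m$ of the squared norms of the projected vectors. Keep only $m$ in block 2, and only $n$ in blocks 1 and 3:
$$\mathbb EH\ge\sum_{N_1<m\le N_2}\frac N{10}\min_w\big(\|w\|_\Sigma^2+\|g_m-w\|_\Sigma^2\big)=\frac N{20}\operatorname{tr}\big(\Sigma(\Omega_{N_1}-\Omega_{N_2})\big).$$

Now compress all matrices to the span of $f_1,\dots,f_k$. Write $\Lambda$ for the compression of $N\Sigma$, and $A_1,A_2$ for those of the first two block Gram matrices. With $J=\Lambda+A_1$, we have $\Omega_{N_1}=J^{-1}$ and $\Omega_{N_2}=(J+A_2)^{-1}$. Assumption 2 gives $J\preceq\frac75\Lambda$ and $A_2\succeq J/14$. Hence
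$$\Omega_{N_1}-\Omega_{N_2}\succeq J^{-1}/15\succeq\Lambda^{-1}/21,$$
and so $\mathbb EH\ge k/420$. A nonnegative Gaussian quadratic form satisfies $\mathbb EH^2\le3(\mathbb EH)^2$. The Paley–Zygmund inequality therefore gives $\bar{\mathbb Q}(H\ge k/840)\ge1/12$.

*The event.* The process $\mu_n$ is a martingale with $\mathbb E\mu_n\mu_n^\top\preceq\Omega_0$, and $\operatorname{tr}(\Sigma\Omega_0)=k/N$. By Doob's and Markov's inequalities, each of the bounds
$$\max_n\|\mu_n\|^2\le400\rho,\qquad\|\mu_N\|_\Sigma^2\le100k/N,\qquad\sum_n(\mu_{n-1}^\top x_n)^2\le200k$$
fails with probability at most $1/100$. Let $E$ be the event that all three hold and $H\ge k/840$. Then $\bar{\mathbb Q}(E)\ge1/20$. Claims (a) and (b) follow from (4) and $\Omega_N\preceq\Omega_0$.

For (c), let $X'$ and $u$ collect the $x_n^\top$ and $u_n$ with $n\le N_3$. On $E$, condition (4) and $N\eta^2\le10^{-5}$ show that $\|u\|\lesssim\sqrt k/h$. They also show that $u$ has distance $\gtrsim\sqrt k/h$ from the column space of $X'$. So for all $(w,s)\in\mathbb R^{d+1}$,
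$$F:=\|X'w+su\|^2\gtrsim s^2k/h^2\gtrsim s^2\|u\|^2 .$$
It follows that $N\sigma_d\|w\|^2\lesssim\|X'w\|^2\le2F+2s^2\|u\|^2\lesssim F$. This proves (c). ∎

### D.2 From indistinguishability to regret

Fix a deterministic logger and standard Gaussian noise. The log is then equivalent to its residual sequence $r=(\hat D_n-\theta_0^\top\hat\phi_n)_n$. We compare the null pair $(\theta_0,\theta_0)$ with pairs $(\theta_a',\theta_a)$ indexed by a random $a$. Write $p_0=p^*_{\theta_0}$.

Let $\mathbb Q_{\rm null}$ and $\mathbb Q_a$ be probability laws whose restrictions to a set $E$ agree with the true laws of $r$ under the null and under alternative $a$. Let $\bar{\mathbb Q}$ be the mixture of the $\mathbb Q_a$. Posteriors refer to this mixture.

**Lemma 4.** Suppose $h^4T\le1$ and the following hold.

(i) $\bar{\mathbb Q}(E)\ge1/20$ and $\mathrm{KL}(\mathbb Q_{\rm null}\|\bar{\mathbb Q})\le10^{-5}$.

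(ii) For every $r\in E$ and every pricing rule $p(x,y)$,
$$\mathbb E_{a\mid r}\,\mathbb E_{x,y}\big((\theta_a-\theta_0)^\top\phi(x,y,p)\big)^2\le Ch^2\,\mathbb E_{x,y}(p-p_0)^2+10^{-5}/T .$$

(iii) There is a set $\mathcal S$ of contexts, of probability at least $1/2$, with the following property. With probability at least $0.999$ over $a$, the pair $(\theta_a',\theta_a)$ is admissible and $|p^*_{\theta_a}-p_0|\ge2ch$ on $\mathcal S$.

Then every policy has regret $\gtrsim h^2T$ on some admissible pair.

*Proof.* We may assume that the null regret $R_0$ is at most $c'h^2T$, for a small constant $c'$. Draw $r$ from $\mathbb Q_{\rm null}$ or from the mixture. Run the corresponding online phase if $r\in E$, and stop otherwise. Let $\mathbb P_{\rm null}$ and $\bar{\mathbb P}$ be the two laws of all observations.

Apply the chain rule, then convexity of KL over the posterior of $a$, then (ii):
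$$\mathrm{KL}(\mathbb P_{\rm null}\|\bar{\mathbb P})\le10^{-5}+\tfrac12\big(CBh^2R_0+10^{-5}\big)\le2\cdot10^{-5}.$$
By Pinsker's inequality the total variation distance is below $0.004$.

Let $t$ be uniform on $[T]$. Markov's inequality gives
$$\mathbb P_{\rm null}\big(E,\ |p_t-p_0|>ch\big)\le\frac{BR_0}{c^2h^2T}\le0.001 .$$
The same event has $\bar{\mathbb P}$-probability at most $0.005$. On the other hand, $\bar{\mathbb P}(E,\ (x_t,y_t)\in\mathcal S)\ge0.025$. By (iii), with probability at least $0.019$ the pair is admissible, $r\in E$, and $|p_t-p^*_{\theta_a}|\ge ch$.

On $E$ this experiment agrees with the real one. Averaging over $a$, some admissible pair has regret at least $0.019\,c^2h^2T/B$. ∎

### D.3 The hard instances

Put $q_0=q(\theta_0)$. Describe the offline prices by deviations $u_n$, through $\hat y_n\hat p_n=q_0^\top\hat x_n+u_n$. The price is feasible whenever $u_n/(q_0^\top\hat x_n)\in[-1/2,1]$. Since $\|q_0\|\lesssim1$, the least eigenvalue of $\hat\Sigma$ is comparable to that of the Gram matrix of the vectors $(\hat x_n,u_n)$.

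Define $\theta(h,a)=\theta_0+(a-hq_0,\ h)$. Direct calculation gives
$$(\theta(h,a)-\theta_0)^\top\phi(x,y,p)=hy(p-p_0)+a^\top x,\tag{5}$$
$$p^*_{\theta(h,a)}-p_0=-\frac{(hq_0+a)^\top x}{2(\beta_0+h)y}.\tag{6}$$
If $h$ and $\|a\|/h$ are below a small constant, then $\theta(h,a)\in\Theta$, and (6) has magnitude $\gtrsim h$ at every context.

We also need a fixed design. For $\nu\in(0,1]$, set $u_n=0$ on block 4 and $u_n=\nu q_0^\top\hat x_n$ on block 5. On these two blocks,
$$\sum_n(w^\top\hat x_n+su_n)^2\ge\frac N{10}\big(\|w\|_\Sigma^2+\|w+s\nu q_0\|_\Sigma^2\big)\gtrsim N\sigma_d\|w\|^2+N\nu^2s^2.\tag{7}$$

**Step 1: the terms $V^2T$ and $T/\lambda$.** Use $u_n=0$ on blocks 1 to 3, followed by the fixed design with $\nu^2=C\lambda/N$. For large $C_0$ we have $\nu\le1$, and (7) gives dispersion $\lambda$. Apply Lemma 4 with a single alternative and with $E$ the whole space. Conditions (ii) and (iii) follow from (5) and (6).

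- For the pair $(\theta_0,\theta(h,0))$, the offline divergence is zero. Taking $h=c(V\wedge T^{-1/4})$ gives regret $\gtrsim\sqrt T\wedge V^2T$.
- For the pair $(\theta(h,0),\theta(h,0))$, the offline divergence is $O(h^2\lambda)$. Taking $h=c(\lambda^{-1/2}\wedge T^{-1/4})$ gives regret $\gtrsim\sqrt T\wedge(T/\lambda)$.

**Step 2: the adaptive logger.** We choose constants in the following order: $c_1$ small, $c_2$ small, $C_0$ large. Set
$$k=\big\lfloor c_2\,\big(\kappa\wedge(\lambda/\sqrt T)\big)\big\rfloor,\qquad h^2=c_1k/\lambda,\qquad\eta=0 .$$
If $k=0$, then $\sqrt T\wedge(\kappa T/\lambda)\lesssim\sqrt T\wedge(T/\lambda)$, and Step 1 suffices. Otherwise
$$h^2T\asymp\sqrt T\wedge\frac{\kappa T}{\lambda},\qquad h^2\le\frac{c_1c_2}{\sqrt T},\qquad\rho\le\frac{h^2}{c_1C_0}.\tag{8}$$

The logger runs the recursion of Section D.1 on its residuals. It posts the deviation $u_n=-\mu_{n-1}^\top\hat x_n/h$, clipped to magnitude at most $|q_0^\top\hat x_n|/2$. After block 3 it checks whether the Gram matrix of the $\hat\phi_n$ so far is at least $\lambda I$. If so, it continues. If not, it switches to the fixed design with $\nu=1$. By (7), it has dispersion $\lambda$ for every demand sequence.

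Let $E$ be the set from Lemma 3. On $E$ no clipping occurs, by part (a) and (8). The check also succeeds, by part (c), because $k/h^2=\lambda/c_1$ and $N\sigma_d\ge C_0\lambda$. By (5), the residual densities under $\theta_0$ and $\theta(h,a)$ therefore agree on $E$ with those of $\mathbb Q_{\rm null}$ and $\mathbb Q_a$.

Lemma 3 and (8) give condition (i) of Lemma 4. With probability at least $0.999$ we have $\|a\|^2\le1000\rho$. By (8), $\|a\|/h$ is then small, so (6) gives the separation required in (iii).

**Step 3: hiding the alternative online.** Since $k\ge1$, we have $\kappa>1$, and so $\kappa\le N/T+V^2\tau_\kappa$. One of the following two cases holds.

*Case 1: $\kappa\le2N/T$.* Take $\theta_a'=\theta_a=\theta(h,a)$, which has no bias. By Lemma 3(b), on $E$,
$$\mathbb E[\|a\|_\Sigma^2\mid r]\le101k/N\le202c_2/T .$$
Together with (5), this gives (ii).

*Case 2: $\kappa\le2V^2\tau_\kappa$.* Take $\theta_a'=\theta(h,a)$ and $\theta_a=\theta(h,0)$. Then (ii) is immediate from (5). The bias equals $\|a\|$. Since $\tau_\kappa\le2N\sigma_\kappa$,
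$$\rho\le\frac{c_2\kappa}{N\sigma_\kappa}\le4c_2V^2 .$$
For small $c_2$, the bound $\|a\|^2\le1000\rho$ therefore implies admissibility.

In both cases Lemma 4 and (8) give regret $\gtrsim\sqrt T\wedge(\kappa T/\lambda)$. Of the loggers in Steps 1 and 2, choose the one with the larger bound. This proves Theorem 2. ∎

## E Proof of Theorem 3

We simulate the feedback rule by choosing which customer receives a price experiment.

**The model.** Let $\tilde x_1,\dots,\tilde x_{N'}$ cycle through the vectors $(1,\pm e_i)\in\mathbb R^{d-1}$, where $N'=10(d-2)\lceil C_0\lambda\rceil$. This sequence satisfies Assumption 2 for its own second-moment matrix $\tilde\Sigma$, and $N'\lambda_{\min}(\tilde\Sigma)\ge C_0\lambda$. Apply Section D.1 to it with
$$k=d-1,\qquad h^2=c_1k/\lambda,\qquad G=\big\lceil h\sqrt{10^5N'}\,\big\rceil,\qquad\eta=h/G .$$
Here $c_1$ is small and $C_0$ is then chosen large. Let $u_n$ be the multiple of $1/G$ nearest to $-\mu_{n-1}^\top\tilde x_n/h$. Then (4) holds, and
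$$N'\eta^2\le10^{-5},\qquad2\le G\asymp d,\qquad h^2\le c_1/\sqrt T,\qquad\rho\le h^2/(c_1C_0).$$

The contexts are $x=y=(\tilde x,u)$, with $u\in\{-1,-1+1/G,\dots,1\}$. The log consists of $N'$ sweeps. Sweep $n$ lists every context $(\tilde x_n,u)$ twice, so $N=(4G+2)N'\asymp d^2\lambda$. Online contexts are uniform, which is also the empirical law of each fifth of the log. Let $\Theta$ be the ball of radius $1/4$ about $\theta_0=(2e_1,-e_1)$. Assumptions 1 and 2 hold with $B=4$, and $p_0=1$.

**The alternatives.** Let $\theta_a'=\theta_a$ have $\alpha=2e_1-(a,h)$ and $\beta=-e_1+(a,h)$. Writing $\psi=a^\top\tilde x+hu$, the mean demand and the optimal price are
$$2-p+\psi\,(p-1)\qquad\text{and}\qquad1+\frac{\psi}{2(1-\psi)}.\tag{9}$$

**The logger.** In sweep $n$ it clips $u_n$ to $[-1,1]$ and charges price 2 to one copy of $(\tilde x_n,u_n)$. Every other customer pays 1. By (9), the price-1 records have the same law under every hypothesis. The price-2 residual is used as $r_n$. It is $\psi$ plus noise under alternative $a$, and pure noise under the null.

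Let $\Gamma$ be the Gram matrix of the selected contexts. Each of them occurs at both prices, so
$$\hat\Sigma\succeq\begin{pmatrix}2&3\\3&5\end{pmatrix}\otimes\Gamma,\qquad\lambda_{\min}(\hat\Sigma)\ge\lambda_{\min}(\Gamma)/7 .$$
After block 3 the logger checks whether $\Gamma\succeq7\lambda I$. If not, it selects $u=0$ in block 4 and $u=1$ in block 5. By (7), applied to the $\tilde x_n$ with $q_0=e_1$, it always has dispersion $\lambda$.

**The conditions of Lemma 4.** On the set $E$ of Lemma 3, parts (a) and (c) show that no clipping occurs and the check succeeds. Append the independent price-1 residuals to $\mathbb Q_{\rm null}$ and $\mathbb Q_a$. This does not change the divergence, so (i) holds.

On $E$ we have $\mathbb E[\psi^2\mid r]\lesssim h^2+\rho\lesssim h^2$ at every context. Together with (9), this gives (ii).

For (iii), take $\mathcal S=\{|u|\ge1/2\}$. When $\|a\|^2\le1000\rho$, we have $\theta_a\in\Theta$ and $h/4\le|\psi|\le1/2$ on $\mathcal S$. By (9), the optimal price there differs from 1 by at least $h/12$.

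Lemma 4 now gives regret $\gtrsim h^2T\asymp dT/\lambda$. ∎
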